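# Genetic algorithms: how elitist is survival above the mean?

Claude

*Autonomous unpublished manuscript*

**Abstract**

At zero temperature, the reduction procedure of Lozano, Larrañaga, Graña and Albizuri draws the next population uniformly from the parents and children that are at least as fit as the parents' mean. We determine the worst-case strength of this rule in the standard takeover setting, that is, without crossover or mutation, for proportional or uniform selection of parents. Over all positive fitness values of $n$ individuals, the largest expected takeover time is asymptotic to $\pi\sqrt{2n/5}$, and the smallest probability that the best fitness survives is asymptotic to $\sqrt{8/(5n)}$. One fitness function attains both. For $b$-bit integer fitness values, the smallest survival probability over all population sizes is of order $(\log b)/b$.

*Keywords:* Genetic algorithms; Reduction operator; Elitism; Takeover time; Genetic drift

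## 1. Introduction

A genetic algorithm (GA) with a reduction operator [5] chooses each new population from the union of parents and children. Lozano et al. [10] do this with a test borrowed from simulated annealing, in which a candidate is compared with the mean fitness of the parents. At temperature zero nobody below the mean passes, and they describe this limit as a kind of strong elitism.

It is an unusual elitism. The mean can never decrease, but the best individual passes no more easily than one that is barely above average, so it can be lost. We ask what the rule guarantees when nothing is known about the fitness function. How long can it take to settle on one fitness value, and how unlikely can it be that this value is the best one?

Goldberg and Deb [6] introduced the takeover time to answer such questions. It is measured with crossover and mutation switched off. In deterministic models they found times of order $\log n$ for ranking and tournament selection. Smith and Vavak [12] and Rudolph [11] analysed non-generational rules as finite Markov chains, and Rudolph also computed the probability that the best individual takes over. For rules that use only ranks, the spacing of the fitness values is irrelevant. For the mean it is decisive.

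For rules that use the values themselves, the guarantees we know assume a quantitative advantage. Cerf [4] studies roulette-wheel selection in terms of the ratio of maximal to mean fitness. Haldane-type formulas, such as that of González Casanova et al. [7], give a fixation probability proportional to the selective advantage. When the advantage vanishes, proportional selection becomes neutral drift, with takeover time of order $n$ (see Kingman [9]) and survival probability $1/n$.

Broder et al. [3] studied hiring above the mean. Their threshold is the same as ours, but their group grows by fresh candidates and is neither culled nor resampled.

We show that, without crossover and mutation, the mean rule has guarantees that need no assumption on the positive fitness values. Its worst case lies midway, on a logarithmic scale, between true elitism and neutral drift: the takeover time is about $1.99\sqrt n$ and the survival probability about $1.26/\sqrt n$. We find both constants exactly and describe the extremal dynamics. We also determine, up to constant factors, how the worst survival probability depends on the precision of the fitness values. We know of no earlier worst-case bound for this rule beyond the immediate ones, $n-1$ generations and probability $1/n$.

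The proofs use reciprocals of generating functions, a device from branching processes in varying environments (Agresti [1], Kersting [8]). The additional difficulty here is that the environment is set by the population itself, through a threshold that one individual can move.

Section 2 describes the algorithm and Section 3 sets up the model. Section 4 states and proves the results, and Section 5 concludes.

## 2. GA with reduction above the mean

Let $\overline F$ be the mean fitness of the $n$ parents. The procedure in [10, Section 2] draws candidates uniformly from the $2n$ parents and children. It accepts a candidate $i$ with probability $\min\{1,\exp((F(i)-\overline F)/c)\}$, and continues until $n$ have been accepted.

This procedure differs from the formula used in the Markov model of [10], where the weights are not capped at 1. In that formula $\overline F$ cancels, and as $c\to0$ the best individual takes over in one step. We study the procedure. At temperature zero, without crossover or mutation, it becomes the algorithm of Fig. 1.

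```
while the members of P do not all have the same fitness do
  begin
    m  := mean fitness of P
    CH := copies of n independently selected members of P
    E  := members of the multiset P ∪ CH with fitness at least m
    P  := n independent uniform draws from E
  end
```

Fig. 1. The takeover process.

The members of $E$ are called *eligible*. Selection is either *proportional* to fitness, as in [10], or *uniform*. The *takeover time* $T$ is the number of iterations. The *survival probability* $\rho$ is the probability that the final fitness equals the best initial fitness.

## 3. Formalisation

Number the initial individuals so that $F_1\ge\dots\ge F_n>0$. The copies of individual $i$ form *family* $i$, of size $Z_i(t)$ at time $t$. For a set $B$ of indices, $Z_B(t)$ is the total size of its families and $K_B(t)$ is the number of them that are alive. We write $K(t)=K_{[1,n]}(t)$. With $\overline F_t$ the mean at time $t$, put

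$$J_t=\max\{i:F_i\ge\overline F_t\},\qquad J_{-1}=n,\qquad S_t=Z_{[1,J_t]}(t).$$

The sequence $J_t$ is non-increasing, and $S_t\ge1$ is the number of eligible parents. Family $i$ is *rejected* in generation $t$ if $J_t<i\le J_{t-1}$. Every generation $t<T$ rejects a living family, so $T<n$. Let $\widehat K_B(t)$ count the families of $B$ that are alive at time $t$ or were alive when rejected in an earlier generation.

We use throughout

$$\gamma=\tfrac58,\qquad a=\sqrt{n/\gamma},\qquad \varepsilon=1/\log n,\qquad g_v(z)=1-(1-v)^z .$$

In particular $g_1(z)$ is the indicator of $z>0$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $F$, and $n$ is large in asymptotic statements. Define a weight and a clock by

$$w_t=\prod_{s<t}\frac{S_s}{n},\qquad U_t=\sum_{s<t}w_s .$$

For the rest of this section selection is uniform. The number $k_t$ of eligible children is then $\mathrm{Bin}(n,S_t/n)$. Put $\alpha_t=k_t/S_t$, and let $\mathcal F_t$ be the history up to population $t$, together with $k_t$. Given $\mathcal F_t$, the eligible children are independent uniform copies of eligible parents. Hence, for $B\subset[1,J_t]$ and $z=Z_B(t)$,

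$$Z_B(t+1)\sim \mathrm{Bin}\Big(n,\frac{z+C}{S_t+k_t}\Big),\qquad\text{where } C\sim\mathrm{Bin}(k_t,z/S_t). \tag{1}$$

Let $H_0$ be the first $t$ such that $t=T$ or $nw_{t+1}<n^{1/3}U_{t+1}$. Let $H$ be the least of $H_0$, $\lceil3\sqrt n\rceil$ and the first $t$ with $|\alpha_t-1|>n^{-1/9}$.

For $t<H_0$ we have $S_tw_t=nw_{t+1}\ge n^{1/3}$, so $S_t\ge n^{1/3}$ and $w_{t+1}\ge n^{-2/3}$. At most $\log_2n$ of these generations can have $S_t\le n/2$. Therefore

$$\Pi_t:=\prod_{s<t}(1+4/S_s)=1+O(n^{-1/4})\qquad(t\le H). \tag{2}$$

By Chernoff's bound, $H=\min\{H_0,\lceil3\sqrt n\rceil\}$ with probability $1-o(1)$.

## 4. Takeover

The following results hold for the process of Fig. 1, under either kind of selection.

**Theorem 1.** *As $n\to\infty$, with $F$ ranging over all positive fitness values,*

$$\sup_F \mathbb E\,T\sim\pi\sqrt{\frac{2n}{5}},\qquad\qquad \inf_F\rho\sim\sqrt{\frac{8}{5n}} .$$

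**Theorem 2.** *Both extremes are attained asymptotically by*

$$F_i=2-(2n)^{\,i-n-4}. \tag{3}$$

*For this function, moreover:*

(i) *$T/a\to\pi/2$ in probability;*

(ii) *$K(\lfloor sa\rfloor)/a\to\cot s$ in probability, for each $s\in(0,\pi/2)$;*

(iii) *the index of the winning family, divided by $\sqrt{5n/8}$, converges in law to an exponential variable of mean 1.*

**Theorem 3.** *There are constants $c_1,c_2>0$ such that, for every $b\ge2$, the infimum of $\rho$ over all $n$ and all $F$ with values in $\{1,\dots,2^b\}$ lies between $c_1(\log b)/b$ and $c_2(\log b)/b$.*

As a guide to the proof, about one in $\gamma U_t$ of the families not yet rejected is alive. Rejecting a living family thus lowers $J$ by about $\gamma U$, while $U$ grows by about $J/n$. The point $(J/n,\,U/a)$ therefore turns by at least about $1/a$ per generation, and it has only a quarter turn available.

Sections 4.1–4.3 make this rigorous for uniform selection. Section 4.4 treats proportional selection, Section 4.5 the survival probability, and Section 4.6 proves Theorem 3.

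### 4.1. One generation

**Lemma 4.** *Let $t<H$, let $B\subset[1,J_t]$ and $v\in(0,1]$ be determined by $\mathcal F_t$, and put $\xi=nv/S_t$. There is $\psi\in(0,1)$, depending only on $\xi$ and $\alpha_t$, such that*

$$\frac1\psi\ge\frac1\xi+\gamma-\varepsilon,\qquad\text{and}\qquad \frac1\psi\le\frac1\xi+\gamma+\varepsilon\ \text{ if }\xi\le n^{-1/9}, \tag{4}$$

*and such that, conditionally on $\mathcal F_t$:*

(i) *$Z_B(t+1)$ has mean $(n/S_t)Z_B(t)$ and variance at most $2(n/S_t)^2Z_B(t)$;*

(ii) *$g_\psi(Z_B(t))\le \mathbb E\,g_v(Z_B(t+1))\le(1+4/S_t)\,g_\psi(Z_B(t))$;*

(iii) *$G=\sum_{i\in B}g_v(Z_i(t+1))$ satisfies $\operatorname{Var}G\le2\min(1,\xi)\,\mathbb EG$.*

*Proof.* Drop the index $t$. Part (i) follows from (1), which bounds the variance by $nz/S+n^2kz/(S(S+k)^2)$.

For $0\le s\le m$ we have $0\le e^{-s}-(1-s/m)^m\le s^2e^{-s}/m$ and $s^2\le e^s-1$. Thus $1-(1-s/m)^m$ equals $1-e^{-s}$ times a factor in $[1,1+1/m]$. Apply this to both binomials in (1), with $q=1-e^{-\xi/(1+\alpha)}$. The first application gives $\mathbb E[1-(1-q)^{z+C}]$. The second gives $g_\psi(z)$, where

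$$\psi=1-(1-q)e^{-\alpha q}.$$

The total factor is at most $(1+1/n)(1+1/k)\le1+4/S$, which proves (ii). The inequalities (4) are checked in the Appendix.

For (iii) we use the Efron–Stein inequality (Appendix) twice. Given the children, deleting one of the $n$ final draws lowers $G$ by an amount in $[0,v]$. By concavity of $g_v$, these amounts sum to at most $G$. Hence the expected conditional variance is at most $v\,\mathbb EG$, and $v\le\min(1,\xi)$.

The conditional mean of $G$ is $\sum_{i\in B}f(Z_i+C_i)$, where $C_i$ counts the children of family $i$ and $f(p)=1-(1-vp/(S+k))^n$. Delete one of the $k$ eligible children, keeping the concave function $f$ fixed. This lowers the sum by an amount in $[0,\min(1,\xi)]$, and again the amounts add up to at most the sum itself. So the variance of the conditional mean is at most $\min(1,\xi)\mathbb EG$. ∎

### 4.2. Laws of large numbers

**Lemma 5.** *With probability $1-o(1)$, simultaneously for all $t\le H$ and $0\le i<j\le n$:*

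(a) *$w_tZ_{[1,j]}(t)=j+O(\varepsilon j+n^{1/3}U_t)$, provided $j\le J_{t-1}$;*

(b) *$\gamma U_tK_{(i,j]}(t)\le j-i+O(\varepsilon j+n^{1/3}U_t)$;*

(c) *$\gamma(U_t+n^{1/4})\widehat K_{(i,j]}(t)\ge j-i-O(\varepsilon n)$.*

*Proof.* We start with an observation. Let $X$ be a non-negative supermartingale up to a bounded stopping time $\sigma$, and let $M\ge X$ be the martingale in its Doob decomposition. If $\lambda_t\ge0$ is adapted and $\sum_{t<\sigma}\lambda_t\le\Lambda$, then

$$\mathbb E\sum_{t<\sigma}\lambda_tX_t\le \mathbb E\Big[M_\sigma\sum_{t<\sigma}\lambda_t\Big]\le\Lambda X_0. \tag{5}$$

The case $t=0$ is trivial, so we may assume $U_t\ge1$. Take $i<j$ in the grid $j_0=0$, $j_1=\lceil n^{1/3}\rceil$, $j_{r+1}=\min\{n,\lceil(1+\varepsilon)j_r\rceil\}$. Take $u$ among the powers of $1+\varepsilon$ in $[1,4\sqrt n]$. There are $O(\log^6n)$ triples $(i,j,u)$.

For each triple we construct three martingales whose total displacement has second moment $O(ju\log n)$. By Doob's inequality, each stays within $\varepsilon j+n^{1/3}u$ of its initial value, except with probability $O(n^{-1/3}\log^2n)$. So all of them do, with probability $1-o(1)$. Rounding arbitrary $i,j$ to the grid, in the appropriate direction, costs no more than the stated errors.

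(a) Let $\sigma$ be the first $t$ with $t=H$ or $U_{t+1}>u$. By Lemma 4(i), $X_t=w_tZ_{[1,j]}(t)$ is a supermartingale with conditional variances at most $2w_tX_t$. By (5), its martingale part has variance at most $2ju$ at time $\sigma$. This martingale starts at $j$, bounds $X_t$ from above, and equals $X_t$ while $j\le J_{t-1}$. Taking the least grid value $u\ge U_t$ gives (a).

(b) Let $\sigma$ be the first $t$ with $t=H$ or $U_t\ge u$, and put

$$v_t=\min\Big\{1,\frac{w_t}{(\gamma-\varepsilon)(u-U_t)_+}\Big\},\qquad G_t=\sum_{m\in(i,j]}g_{v_t}(Z_m(t)). \tag{6}$$

For $t<\sigma$, apply Lemma 4 with $v=v_{t+1}$, so that $\xi=v_{t+1}w_t/w_{t+1}$. Then

$$1/\xi\ge(\gamma-\varepsilon)(u-U_t)/w_t-(\gamma-\varepsilon).$$

It follows that $\psi\le v_t$ and $\min(1,\xi)\le2v_t$. Rejection only removes terms from $G$. Hence $G_t/\Pi_t$ is a supermartingale with conditional variances at most $4v_tG_t/\Pi_t$.

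Next, $\sum_{t<\sigma}v_t=O(\log n)$. Indeed, with $r_t=u-U_t$, all but the last two terms satisfy $w_t/r_t\le\log(r_t/r_{t+1})$ and $r_{t+1}>w_{t+1}\ge n^{-2/3}$.

Since $G_0\le(j-i)/((\gamma-\varepsilon)u)$, inequality (5) shows that the martingale part of $uG_t/\Pi_t$ has variance $O(ju\log n)$. If $t\le H$ and $U_t\ge u$, then $v_\sigma=1$ and $K_{(i,j]}(t)\le G_\sigma$. Taking the greatest grid value $u\le U_t$ and using (2) gives (b).

(c) Let $u\ge n^{1/4}$, take $\sigma$ as in (a), and put

$$v_t=\frac{w_t}{(\gamma+\varepsilon)((1+\varepsilon)u-U_t)}. \tag{7}$$

Define $G_t$ as before, except that the term of a family is frozen at its value in the generation in which it is rejected. Thus $G_t\le\widehat K_{(i,j]}(t)$.

For $t<\sigma$ we have $\xi\le2/(\varepsilon u)\le n^{-1/9}$ and $1/\xi=1/v_t-\gamma-\varepsilon$. By (4), $v_t\le\psi\le v_t(1+4\varepsilon v_t)$. Since $g_v(z)$ is concave in $v$,

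$$G_t\le\mathbb E[G_{t+1}\mid\mathcal F_t]\le(1+4/S_t)(1+4\varepsilon v_t)G_t .$$

Here $\sum_{t<\sigma}v_t\le2/\varepsilon$, so the product of the factors on the right is $O(1)$. Dividing $G_t$ by the partial products and using (5) gives $\mathbb E\sum_{t<\sigma}v_tG_t=O(G_0\log n)$.

By Lemma 4(iii), the conditional variances of $G$ are $O(v_tG_t)$. So the martingale part of the submartingale $uG_t$, which bounds it from below, has variance $O(ju\log n)$. Taking the least grid value $u\ge U_t+n^{1/4}$ gives (c). ∎

### 4.3. The quarter turn

**Proposition 6.** *Under uniform selection, with probability $1-o(1)$,*

$$H=H_0\le(\pi/2+o(1))a,\qquad U_H\le(1+o(1))a,\qquad T-H=O(n^{1/3}).$$

*For the function (3), in addition, $H=(\pi/2+o(1))a$ and, uniformly for $t\le H$,*

$$J_t/n=\cos(t/a)+o(1),\qquad U_t/a=\sin(t/a)+o(1).$$

*Proof.* Assume that the estimates of Lemma 5 hold and that $H=\min\{H_0,\lceil3\sqrt n\rceil\}$. Part (a) with $j=J_t$ gives

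$$nw_{t+1}=J_t+O(\varepsilon J_t+n^{1/3}U_t)\qquad(t\le H). \tag{8}$$

Let $h=\lceil\sqrt\varepsilon\,a\rceil$ and $d=h/a$. For $t+h\le H$, write $(x,y)$ and $(x',y')$ for the values of $(J/n,U/a)$ at times $t$ and $t+h$. These numbers are $O(1)$. From $hw_{t+h+1}\le U_{t+h}-U_t\le1+hw_{t+1}$ and (8),

$$(1-O(\varepsilon))(y+dx')\le y'\le y+dx+O(\varepsilon). \tag{9}$$

Each of the generations $t+1,\dots,t+h-1$ rejects a living family, so $K_{(J_{t+h},J_t]}(t)\ge h-1$. Part (b) and $\gamma a^2=n$ yield

$$0<x'\le(1+O(\varepsilon))x-dy. \tag{10}$$

*The angle.* For a large constant $\kappa$, put $\tilde x=(1+\kappa\varepsilon)x-dy$ and $\tilde y=(1-\kappa\varepsilon)(y+d\tilde x)$. By (9) and (10), $\tilde x>0$ and $y'/x'\ge\tilde y/\tilde x$. The map $(x,y)\mapsto(\tilde x,\tilde y)$ is linear, and its matrix differs by $O(\varepsilon)$ from the rotation through $d$. So, however small the radius may be,

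$$\arctan(y'/x')\ge\arctan(y/x)+d-O(\varepsilon).$$

The angle stays in $[0,\pi/2]$, whence $H\le(\pi/2+O(\sqrt\varepsilon))a<3\sqrt n$. In particular $H=H_0$.

*The radius.* The upper bounds in (9) and (10) give $x'^2+y'^2\le x^2+y^2+O(\varepsilon)$. There are $O(1/\sqrt\varepsilon)$ steps of length $h$, so $U_H\le(1+O(\sqrt\varepsilon))a$.

*The last generations.* If $H<T$, then $nw_{H+1}<n^{1/3}U_{H+1}$. For $H\ge1$, (8) gives $J_H=O(n^{1/3}U_H)$, and then (b) gives $K_{[1,J_H]}(H)=O(n^{1/3})$. For $H=0$ we have $J_0<n^{1/3}$ directly. In both cases $T-H\le K_{[1,J_H]}(H)=O(n^{1/3})$.

*The function (3).* Let $t<T$ and let $L$ be the largest living index. Then

$$2-\overline F_t\ge(2-F_L)/n>2-F_{L-1},$$

so exactly one living family is rejected. Hence $\widehat K_{(J_t,J_s]}(t)\le t-s$ for $s<t\le H$, and (c) gives

$$J_s-J_t\le\gamma U_t(t-s)+O(\varepsilon n).$$

Together with (9) and (10), this shows that $(x',y')$ is the rotation of $(x,y)$ through $d$, up to an error $O(\varepsilon)$. The initial point is $(1-1/n,0)$, and both coordinates change by $O(\sqrt\varepsilon)$ in at most $h$ generations. The formulas for $J_t$ and $U_t$ follow.

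Finally, $J_H=o(n)$. For $H<T$ this was shown above, and for $H=T$ it follows from (c), since $\widehat K_{[1,J_T]}(T)=1$. Thus $\cos(H/a)=o(1)$, and $H/a\to\pi/2$. ∎

For uniform selection this proves Theorem 2(i). Part (ii) follows from Lemma 5(b),(c), because for the function (3) and $t<T$ we have $K(t)-1=K_{[1,J_t]}(t)=\widehat K_{[1,J_t]}(t)$.

Any population can serve as an initial population, and our estimates are uniform in $F$. By the Markov property, for each $\eta>0$ there is $q_n\to0$ such that

$$\mathbb P\big(T>r\lceil(\pi/2+\eta)a\rceil\big)\le q_n^{\,r}\qquad(r=1,2,\dots). \tag{11}$$

Hence $\mathbb ET\le(\pi/2+o(1))a$ and $\mathbb ET^2=O(n)$. Since $\pi a/2=\pi\sqrt{2n/5}$, the assertions about $\mathbb ET$ hold for uniform selection.

### 4.4. Proportional selection

Call a population *flat* if the range of its fitness values is at most $n^{-4}$ times their mean. A flat population stays flat, and the function (3) is flat. Fewer than $n^2$ children are selected before takeover. So, from a flat population, the processes with proportional and uniform selection can be coupled to agree with probability at least $1-n^{-2}$.

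We show that flatness comes quickly. The next two estimates hold for both kinds of selection and all $n$. Here we condition on the history up to population $t$, without $k_t$.

Put $p_t=S_t/n$. Under proportional selection, let $R_t$ be the smaller of 2 and the ratio of the best current fitness to $\overline F_t$. Under uniform selection, let $R_t=1$. Set

$$m_t=\frac{1+R_t}{1+p_t}\in[1,3],\qquad W_t=\prod_{s<t}m_s^{-1}.$$

*Growth of the best.* There are at most $n+S_t$ eligible individuals. Hence the number of individuals of fitness $F_1$ can be coupled to stay at least as large as a process $V_t$ with $V_0=1$ and

$$V_{t+1}\sim\mathrm{Bin}\Big(n,\frac{V_t+C}{n+S_t}\Big),\qquad C\sim\mathrm{Bin}(n,R_tV_t/n).$$

The conditional mean of $V_{t+1}$ is $m_tV_t$, and its conditional variance is at most $5V_t$. Thus

$$X_t=W_tV_t\ \text{ is a martingale with conditional variances at most }5W_tX_t. \tag{12}$$

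*Contraction of the values.* Let $\delta_t$ be the mean minus the minimum fitness at time $t$. The total excess of the eligible parents over the mean equals the total deficit of the others, which is at most $(n-S_t)\delta_t$.

If $m_t<3/2$, then each parent has at most two children in expectation, $p_t>1/3$, and $1-p_t\le2(m_t-1)$. There are at least $S_t$ eligible individuals, so conditionally

$$\mathbb E\,\delta_{t+1}\le\mathbb E(\overline F_{t+1}-\overline F_t)\le\frac{3(1-p_t)}{p_t}\,\delta_t\le18(m_t-1)\delta_t .$$

Call the window of generations $[t,t+h)$ *slow* if the product of its $m_s$ is less than $3/2$. The process

$$\delta_r\prod_{t\le s<r}\frac{\mathbf 1\{m_s<3/2\}}{18(m_s-1)+9/h}\qquad(r\ge t)$$

is a supermartingale. On a slow window the $h$ denominators sum to less than 18. By the inequality of arithmetic and geometric means, conditionally on the history at time $t$,

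$$\mathbb E[\delta_{t+h};\ [t,t+h)\text{ is slow}]\le(18/h)^h\,\delta_t. \tag{13}$$

**Lemma 7.** *With probability $1-o(1)$, the population is flat after $\log^5n$ generations.*

*Proof.* Let $h=\lceil\log n\rceil$ and $t_1=h\lceil3\log2n\rceil$. By (12), $\mathbb EX_{t_1}^2\le1+5t_1$. By the Paley–Zygmund inequality, $X_{t_1}\ge1/2$ with probability at least $1/(4+20t_1)$. On this event $W_{t_1}\ge1/(2n)$, so one of the consecutive windows of length $h$ is slow.

By (13) and $\delta_t\le\overline F_t$, the probability that one of these windows is slow and ends at a time $s$ with $\delta_s>n^{-5}\overline F_s$ is at most $t_1n^5(18/h)^h=o(1/n)$. The range is at most $n\delta_s$. So any population becomes flat within $t_1=O(\log^2n)$ generations with probability $\Omega(\log^{-2}n)$. Repeating the argument proves the lemma. ∎

The coupling now gives (11), Theorem 2(i),(ii) and the assertions about $\mathbb ET$ for proportional selection.

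### 4.5. Survival of the best individual

Consider the neutral chain

$$Y_{t+1}\sim\mathrm{Bin}\big(n,(Y_t+C)/(2n)\big),\qquad C\sim\mathrm{Bin}(n,Y_t/n).$$

Under either selection, and for any level $f$, the number of individuals of fitness at least $f$ dominates this chain. Indeed, if $f\ge\overline F_t$, these individuals are eligible and each is selected with probability at least $1/n$. If $f<\overline F_t$, the whole next population has fitness at least $f$.

The chain $Y$ is a martingale with conditional variances at most $2Y_t$. Therefore

$$\mathbb P\Big(\min_{t\le m}Y_t\le(1-\eta)Y_0\Big)\le\frac{2m}{\eta^2Y_0}. \tag{14}$$

**Lemma 8.** *Fix $\beta>0$ and let $j=\lfloor\beta\sqrt{\gamma n}\rfloor$. Under either selection, the final fitness is at least $F_j$ with probability at least $1-e^{-\beta}-o(1)$.*

*Proof.* By (14), during the first $\log^5n$ generations the number of individuals of fitness at least $F_j$ stays above $(1-o(1))j$, with probability $1-o(1)$. By Lemma 7 it therefore suffices to treat uniform selection.

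Take $u=(1+\eta)a$, with $v_t$ and $\sigma$ as in (7), and let $\tau$ be the first $t$ with $t=\sigma$ or $J_t<j$. By Lemma 4(ii), $g_{v_t}(Z_{[1,j]}(t))$ is a submartingale up to $\tau$. Its initial value tends to $1-e^{-\beta/(1+\eta)}$. Since $v_\tau=O(n^{-1/2}\log n)$,

$$\mathbb P\big(Z_{[1,j]}(\tau)\ge n^{2/5}\big)\ge1-e^{-\beta/(1+\eta)}-o(1).$$

If $J_\tau<j$, the mean already exceeds $F_j$. Otherwise, outside an event of probability $o(1)$, Proposition 6 gives $\tau=H_0$ and $T-H_0=O(n^{1/3})$. By (14), applied at $H_0$, a group of $n^{2/5}$ individuals of fitness at least $F_j$ disappears in that time with probability $o(1)$. Let $\eta\to0$. ∎

*Lower bound for $\rho$.* Start $Y$ at 1, and let $\tau$ be its exit time from $(0,j)$, with $j$ as in Lemma 8. Before $\tau$ the conditional variances are at least $1/2$, so $\mathbb E\tau\le2n^2$. By Chernoff's bound, each of these steps exceeds $n^{1/3}$ with probability $\exp(-\Omega(n^{1/6}))$. Thus

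$$1=\mathbb EY_\tau\le(j+n^{1/3})\,\mathbb P(Y_\tau\ge j)+o(1).$$

So the best fitness reaches $j$ copies with probability at least $(1-o(1))/j$. Restarting there and using Lemma 8,

$$\rho\ge\frac{1-e^{-\beta}-o(1)}{\beta\sqrt{\gamma n}}.$$

Letting $\beta\to0$ gives $\rho\ge(1-o(1))/\sqrt{\gamma n}$, uniformly in $F$.

*Upper bound for the function (3).* By the coupling we may assume uniform selection. Let $I$ be the index of the winner. Take $u=(1-\eta)a$, with $v_t$ and $\sigma$ as in (6). For any $j$, the process $g_{v_t}(Z_{[1,j]}(t))/\Pi_t$ is a supermartingale up to $\sigma$, and $v_\sigma=1$ if $U_H\ge u$. Hence

$$\mathbb P(I\le j)\le(1+o(1))\,g_{v_0}(j)+\mathbb P(I\le j,\ U_H<u),\qquad v_0\sim\frac1{(1-\eta)\sqrt{\gamma n}}. \tag{15}$$

By Proposition 6, $\mathbb P(U_H<u)=o(1)$. With Lemma 8, this proves Theorem 2(iii).

For $j=1$ we need the last term of (15) to be $o(n^{-1/2})$. Give the families names by a uniformly random permutation. Observe, up to time $T$, only the sizes of the named families, the numbers $k_t$, and the name of the living family rejected in each generation. This observation determines $T$ and $U_H$.

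Call a ranking of the names *admissible* if each observed rejected family is the worst one alive at the time. The observation has the same likelihood under all admissible rankings, and likelihood zero under the others. So, given the observation, the ranking is uniform among the admissible ones.

Build this ranking backwards from time $T$. To pass from time $t+1$ to time $t$, insert the families lost by sampling in uniformly random positions, and put the rejected family last. The top family stays on top with probability $K(t+1)/(K(t)-1)$. Since $K(t)\ge T-t+1$, the conditional probability that $I=1$ is

$$\prod_{t<T}\frac{K(t+1)}{K(t)-1}=\frac1n\prod_{t<T}\frac{K(t)}{K(t)-1}\le\frac{T+1}{n}.$$

By the Cauchy–Schwarz inequality and $\mathbb ET^2=O(n)$,

$$\mathbb P(I=1,\ U_H<u)\le\mathbb E[T+1;\ U_H<u]/n=o(n^{-1/2}).$$

Letting $\eta\to0$ in (15) gives $\rho\le(1+o(1))/\sqrt{\gamma n}$. This completes the proofs of Theorems 1 and 2. ∎

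### 4.6. Limited precision

We now prove Theorem 3, with the notation of Section 4.4.

*Lower bound.* If the values are integers and $t<T$, every eligible parent exceeds the minimum by at least 1, so $\delta_t\ge p_t$. In a slow window $p_t>1/3$. Apply (13) to the first $h-1$ generations of $[t,t+h)$. Conditionally on the history at time $t$, we get

$$\mathbb P\big([t,t+h)\text{ is slow},\ T>t+h\big)\le3\cdot2^b\Big(\frac{18}{h-1}\Big)^{h-1}\le\frac1{100(1+5h)},$$

where $h=\lceil\kappa b/\log b\rceil$ and $\kappa$ is a large absolute constant.

Either $X_t=0$ or $X_t\ge W_t$, so (12) bounds the conditional second moment of $X_{t+h}$ by $(1+5h)X_t^2$. If the window is not slow, then $W_{t+h}\le\frac23W_t$. Using the Cauchy–Schwarz inequality on the slow case, we obtain, still conditionally,

$$\mathbb E[W_{t+h}X_{t+h};\ T>t+h]\le\big(\tfrac23+\tfrac1{10}\big)W_tX_t\,\mathbf 1\{T>t\}.$$

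Thus the expectation of the supermartingale $W_tX_t\mathbf 1\{T>t\}$ is multiplied by at most $4/5$ in each window. By (12),

$$\mathbb EX_T^2\le1+5\sum_t\mathbb E[W_tX_t;\ T>t]\le1+25h.$$

Since $\mathbb EX_T=1$, we conclude that $\rho\ge\mathbb P(X_T>0)\ge1/(1+25h)$ for every $n$.

*Upper bound.* We may assume $b\ge4$. Let $h$ be the largest integer with $(h+1)(8h)^h\le2^b$, so that $h=\Omega(b/\log b)$. Take the following initial population:

- one individual of fitness $2^b$;
- for each $r=1,\dots,h$, a class of $\lfloor n/(4h)\rfloor$ individuals of fitness $2^b-(8h)^r$;
- the remaining individuals, which form the *bulk*, of fitness $2^b-1$.

All ratios of fitness values are at most $1+1/h$.

Let $n\to\infty$ with $b$ fixed. By induction on $t<h$, the class frequencies converge in probability to constants, and generation $t$ rejects exactly class $h-t$ with probability tending to 1. Indeed, the limiting frequency of an eligible class never decreases. The worst remaining class $r$ therefore has frequency at least $1/(4h)$, which puts the mean strictly between $2^b-(8h)^r$ and $2^b-(8h)^{r-1}$.

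By Poisson approximation, the best family converges in law over these $h$ generations to a branching process. Its offspring laws are mixed Poisson, with some means $\mu_0,\dots,\mu_{h-1}$. Each $\mu_t$ is at most $1+1/h$ times the growth factor of the bulk, whose initial frequency is $3/4$. Hence $\mu_0\cdots\mu_{t-1}\le4e/3<4$.

By Jensen's inequality, the offspring generating functions satisfy $f_t(1-v)\ge e^{-\mu_tv}$. By (16) below,

$$\frac1{1-f_t(1-v)}\ge\frac1{\mu_tv}+\frac12 .$$

Iterating, the reciprocal of the probability of surviving $h$ generations is at least $\sum_{t<h}(2\mu_0\cdots\mu_{t-1})^{-1}\ge h/8$. Therefore $\limsup_n\rho\le8/h$. ∎

## 5. Conclusions

Without crossover and mutation, reduction above the mean gives a guarantee that proportional selection alone cannot give. However small the fitness differences are, the population settles in $O(\sqrt n)$ expected generations, and the best individual wins with probability $\Omega(1/\sqrt n)$. The guarantee is nevertheless far from elitism: in the worst case the winner has rank of order $\sqrt n$. The extremal function uses very finely graded values. With a fixed number of bits, the survival probability stays bounded away from zero at every population size.

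These results do not conflict with the convergence theorem of [10], in which mutation recreates lost individuals. We have not treated positive temperatures, crossover or mutation. In particular, it remains open how fast the temperature must fall for the bounds of Theorem 1 to persist.

## Appendix

**Theorem 9** (Efron–Stein inequality; see [2, Chapter 3]). *Let $G$ be a square-integrable function of independent variables $\zeta_1,\dots,\zeta_m$. For each $i$, let $G_i$ be any square-integrable function of the variables other than $\zeta_i$. Then $\operatorname{Var}G\le\sum_i\mathbb E(G-G_i)^2$.*

Its use in Lemma 4 is the standard argument for self-bounding functions [2].

*Proof of (4).* Put $s=\xi/(1+\alpha)$ and $\lambda=s+\alpha(1-e^{-s})$, so that $\psi=1-e^{-\lambda}$. If $\xi\ge3$, then $1/\psi\ge1\ge1/\xi+\gamma$.

The function $\varphi(\alpha,\xi)=1/\psi-1/\xi$ extends smoothly to $[\frac12,2]\times[0,3]$, and Taylor expansion gives

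$$\varphi(\alpha,0)=\frac12\Big(1+\frac{\alpha}{(1+\alpha)^2}\Big),\qquad\varphi(1,0)=\frac58 .$$

Since $|\alpha-1|\le n^{-1/9}=o(\varepsilon)$, it remains only to show that $\varphi(1,\xi)\ge5/8$ for $\xi\le3$. We use the partial fraction expansion

$$\frac1{1-e^{-\lambda}}=\frac1\lambda+\frac12+\sum_{r\ge1}\frac{2\lambda}{\lambda^2+4\pi^2r^2}. \tag{16}$$

Here $s\le\lambda\le5/2$, so the first term of the series is at least $s/32$. Applied to $s$, the expansion gives $1-e^{-s}\le2s/(2+s)$, whence

$$\frac1\lambda\ge\frac1{2s}+\frac1{8+2s}\ge\frac1\xi+\frac18-\frac s{32}.$$

Substituting both estimates in (16) gives $1/\psi\ge1/\xi+5/8$. ∎
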